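# Mixing Times of Gibbs Samplers for Partial Counterfactual Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long the Gibbs samplers of Zhang, Tian and Bareinboim must run before their output can be read as a counterfactual bound. We answer for every causal diagram and every dataset of $N$ observational or experimental samples. Up to a factor polynomial in $N$, both samplers mix in time $e^{H}$, where $H$ is the largest loss of log-likelihood needed to deform one structural causal model (SCM) into another. The barrier $H$ depends neither on the prior nor on the exogenous cardinalities. A dichotomy follows: mixing is polynomial on all datasets if and only if every observed variable has a single exogenous parent, and is exponential in the worst case otherwise. The failure also occurs in correctly specified models. In the binary Napkin graph, a sampler can report values near $0$ for exponentially long when the optimal bound is the point $1/3$. Finally, we show that one extra Metropolis step recovers the optimal bound in polynomially many sweeps on every diagram.

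## 1 Introduction

A causal diagram and data often determine a counterfactual probability only up to a set of values. Balke and Pearl (1994) computed the extremes of this set in the instrumental variable model by replacing the unobserved confounder with a finite list of response types. Chickering and Pearl (1996) used the same representation for Gibbs sampling.

Zhang, Tian and Bareinboim (2021), henceforth ZTB, extended both steps to arbitrary diagrams. They proved that *canonical* SCMs, whose exogenous variables have an explicit finite number of states, generate all counterfactual distributions. They then proposed a blocked and a collapsed Gibbs sampler over these models, and estimated the optimal bound by the range of the draws. Their error guarantee treats the draws as independent samples from the posterior.

Whether the chains deliver such samples is a separate question. The representation theorem says that every explanation of the data has a canonical representative. It does not say that a sampler can travel from one representative to another. The exogenous states might be too few to allow the passage, or every route might lead through models that fit the data badly.

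We show that the first obstacle never changes the exponential rate of mixing, and that the second determines it exactly. Our contributions are the following. (1) Canonical SCMs, with the cardinalities of ZTB, can follow any continuous deformation of SCMs. (2) Both samplers mix in time $e^{H+O(\log N)}$, for a likelihood barrier $H$. (3) The barrier vanishes on all datasets exactly for the diagrams to which the Balke–Pearl representation already applies. (4) Slow mixing can produce a confident and wrong answer on an open set of correctly specified models. (5) A small change to the blocked sampler makes the procedure consistent on every diagram. All proofs are in the appendices.

### 1.1 Preliminaries

An SCM $M$ has endogenous variables $\mathbf V$, mutually independent exogenous variables $\mathbf U$, and functions $v\leftarrow f_V(pa_V,u_V)$. Their arguments are given by an acyclic diagram $\mathcal G$, and a function may ignore some of them. We write $m=|\mathbf U|$. Every endogenous domain is finite and contains $0$ and $1$.

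Throughout, every endogenous variable has an exogenous parent, and $ch(U)\not\subseteq ch(U')$ for distinct $U,U'\in\mathbf U$. The second condition is the usual normalization, since such a $U$ can be absorbed into $U'$ (Evans 2016). The *c-components* are the classes of endogenous variables connected through shared exogenous parents, and $\mathbf C(U)$ is the one containing $ch(U)$. The diagram is *quasi-Markovian* if every endogenous variable has exactly one exogenous parent.

The *response function* of $V$ is $R_V=f_V(\cdot,U_V)$. Let $q_M$ be the law of the profile $(R_V)_{V\in\mathbf V}$, and let $\mathcal Q$ be the set of such laws for $\mathcal G$. Each $q\in\mathcal Q$ is the product of its marginals $q_{\mathbf C}$ on the c-components. A counterfactual probability $\psi$ is the mass that $q$ gives to a fixed set of profiles. Its *identified set* consists of its values over all $q\in\mathcal Q$ that generate the given observational and interventional distributions. The *optimal bound* is the convex hull of this set.

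A discrete SCM is a pair $(\theta,f)$, where $\theta_U$ is a distribution on a finite set of states for each $U$. Let $D_U$ be the number of response profiles of $\mathbf C(U)$. We fix integers $d_U\ge D_U$ and call a model *canonical* if each $U$ has $d_U$ states. ZTB take $d_U=D_U$. Their Theorem 1 states that every $q\in\mathcal Q$ is generated by a canonical SCM. In particular, $\mathcal Q$ is compact.

A dataset consists of $N\ge2$ samples, each taken under a known and possibly empty intervention. Let $S_n$ be the set of profiles that reproduce sample $n$. The likelihood and log-likelihood are
$$L(M)=\prod_{n=1}^N q_M(S_n),\qquad \ell(M)=\log L(M).$$

Under the prior $\Pi$, the tables $f_V$ are uniform, each $\theta_U$ is symmetric Dirichlet, and all are independent. This covers the priors in the experiments of ZTB. The letter $C$ denotes constants, changing from line to line, that depend only on $\mathcal G$, the domains, the $d_U$ and the prior.

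## 2 Deformations of Canonical SCMs

We first say what it means to change an SCM continuously when its exogenous domains are not fixed.

**Definition 1.** Two discrete SCMs are *equivalent* if, after states of probability zero are deleted, they differ only by a relabeling of states. A *deformation* is a finite sequence of moves, each of which either

1. replaces the model by an equivalent one, or
2. keeps $f$ and moves $\theta$ along a continuous path.

The deformation is *canonical* if all its models are canonical.

The law $q$ varies continuously along a deformation. Any two discrete SCMs $M,M'$ are joined by one: list their states side by side, complete the tables arbitrarily, and transfer the mass linearly. At time $t\in[0,1]$ this gives
$$q_t\ge(1-t)^m q_M\quad\text{and}\quad q_t\ge t^m q_{M'}.\tag{1}$$
This construction enlarges the exogenous domains. Our first result shows that enlargement is never needed.

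**Theorem 1.** *For every diagram $\mathcal G$:*

1. *Every discrete SCM can be deformed into a canonical SCM with $q$ held constant.*
2. *Let $O\subseteq\mathcal Q$ be open. If two canonical SCMs are joined by a deformation along which $q\in O$, then they are joined by a canonical deformation along which $q\in O$.*

Taking $O=\{L>\lambda\}$ shows that the following quantity is unchanged if we allow only canonical models and canonical deformations.

**Definition 2.** The *likelihood barrier* of a dataset is
$$H=\sup_{M,M'}\ \inf_{\gamma}\Big[\min\{\ell(M),\ell(M')\}-\min_{M''\in\gamma}\ell(M'')\Big].$$
Here $M,M'$ range over discrete SCMs of positive likelihood, and $\gamma$ ranges over deformations joining them.

By (1), $0\le H\le mN\log2$. Repeating a dataset $k$ times multiplies $H$ by $k$.

## 3 Mixing Times of the Gibbs Samplers

Let $\bar u=(\mathbf u^{(1)},\dots,\mathbf u^{(N)})$ list the exogenous values of the samples. For a canonical $M=(\theta,f)$, put $p_M(\bar u)=\prod_{n,U}\theta_U(u^{(n)})$ if $f$ reproduces the data from $\bar u$, and $p_M(\bar u)=0$ otherwise. Then $L(M)=\sum_{\bar u}p_M(\bar u)$, and the posterior is
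$$\pi(dM,\bar u)=\Lambda^{-1}p_M(\bar u)\,\Pi(dM),\qquad\Lambda=\int L\,d\Pi.$$

The samplers of ZTB are chains on $\{\bar u:\pi(\bar u)>0\}$.

- **Blocked sampler.** A sweep draws $M\sim\pi(\cdot\mid\bar u)$ and then a new $\bar u\sim\pi(\cdot\mid M)$.
- **Collapsed sampler.** A sweep redraws $\mathbf u^{(n)}\sim\pi(\cdot\mid\bar u_{-n})$ for $n=1,\dots,N$ in turn. A model $M\sim\pi(\cdot\mid\bar u)$ is generated only for output.

The *draw* of a sweep is $\psi(M)$. Starting from a model $M$ means taking the first state from $\pi(\cdot\mid M)$.

Both chains commute with relabelings of the exogenous states, and labels do not affect the draws. We therefore identify configurations that differ by a relabeling. The mixing time $t_{\rm mix}$ is the least $t\ge1$ such that, from every start, the resulting chain is within total variation $1/4$ of $\pi$ after $t$ sweeps.

**Theorem 2.** *For every diagram, every dataset and either sampler,*
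$$N^{-C}e^{H}\ \le\ t_{\rm mix}\ \le\ N^{C}e^{H}.$$

Thus both samplers always converge, although their structural functions are deterministic. Collapsing, changing the Dirichlet weights, or adding a fixed number of exogenous states changes the mixing time by at most a polynomial factor.

### 3.1 A Graphical Dichotomy

**Theorem 3.** *Fix a diagram $\mathcal G$ and any endogenous domains.*

1. *If $\mathcal G$ is quasi-Markovian, then $H=0$ and $t_{\rm mix}\le N^C$ for every dataset.*
2. *Otherwise, there is a dataset whose repetitions satisfy $t_{\rm mix}=e^{cN+O(\log N)}$ for some $c>0$.*

The IV, Frontdoor and Bow graphs of ZTB are of the first kind. Their Fig. 1b and their Double Bow, M+BD, Triple Bow and Napkin graphs are of the second kind.

The datasets in part 2 use experiments, and they need not be typical of any SCM for $\mathcal G$. With observational data the answer can differ, and Theorem 2 still applies. Consider three diagrams of ZTB, each containing $Z\to X\to Y$:

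- Fig. 1b, with $Z\leftarrow U_1\to Y\leftarrow U_2\to X$;
- Double Bow, with $Z\leftarrow U_1\to X\leftarrow U_2\to Y$;
- M+BD, with $X\leftarrow U_1\to Z\leftarrow U_2\to Y$ and $Z\to Y$.

**Proposition 1.** *In these three diagrams, $H=0$ for every observational dataset.*

Section 4 shows that the Napkin graph is slow even on observational data generated by the model.

**Related work.** The pointwise reduction of exogenous domains by Carathéodory's theorem is due to Rosset, Gisin and Wolfe (2018) and ZTB. The former also use the dimension saved by a fixed marginal, which gives us room to move in Theorem 1.

The principle that an energy barrier controls a spectral gap comes from simulated annealing on a fixed state space (Hajek 1988; Holley and Stroock 1988). Here the state space grows with $N$ and has hard constraints. Our upper bound is in the spirit of the mixture decomposition of Ge, Lee and Risteski (2018). Slow Gibbs mixing is known for latent Dirichlet allocation (Jonasson 2017), and fast mixing for probit data augmentation (Ascolani and Zanella 2025). We know of no earlier mixing bound for the samplers of ZTB.

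Quasi-Markovian diagrams are those treated by linear constraints in Zaffalon, Antonucci and Cabañas (2020). Bellot (2026) characterizes when observational bounds are given by one linear program, for c-components with at most two confounders. Bellot and Dhir (2026) study the large-sample posterior under canonical priors. These works do not analyze the chains.

## 4 Consequences for Counterfactual Bounds

### 4.1 A Confident Wrong Answer

The Napkin graph has edges $W\to Z\to X\to Y$, $X\leftarrow U_1\to W\leftarrow U_2\to Y$ and $U_3\to Z$. Let all endogenous variables be binary, and write $R_X=X_0X_1$ and $R_Y=Y_0Y_1$. The query is the probability of necessity and sufficiency, $\psi=P(R_Y=01)$.

In the following models $Z$ is an independent fair coin. The state of $U_1$ selects a row, labeled by $R_X$. The state of $U_2$ selects a column uniformly, labeled by $R_Y$. The entry is $W$.

$$
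M_s:\ \begin{array}{c|ccc}&00&01&10\\\hline 01&1&0&0\\01&1&0&1\\10&0&0&1\end{array}
\qquad\qquad
M_{\rm null}:\ \begin{array}{c|ccc}&00&00&11\\\hline 00&0&0&1\\11&0&1&0\\01&1&1&0\end{array}
$$

The rows of $M_s$ have probabilities $\frac{1-s}2,\frac{1-s}2,s$, and those of $M_{\rm null}$ are uniform. So $\psi(M_s)=1/3$, whereas in $M_{\rm null}$ the treatment affects nobody. Let $P_s$ be the observational distribution of $M_s$.

**Proposition 2.** *The model $M_{\rm null}$ generates $P_{1/3}$. The identified set of $\psi$ is $\{0,1/3\}$ at $P_{1/3}$, and it is $\{1/3\}$ at $P_s$ for $1/3<s<1$.*

For $s$ just above $1/3$, the null explanation is refuted by the data. It nevertheless continues to hold the sampler.

**Theorem 4.** *For every $\varepsilon\in(0,1/6)$ there are $c>0$ and an open subset of $\mathcal Q$, containing $q_{M_s}$ for some $s>1/3$, with the following properties. Suppose the data are $N$ independent observational samples from a law in this set.*

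1. *The optimal bound on $\psi$ is contained in $(1/3-\varepsilon,\,1/3+\varepsilon)$.*
2. *With probability tending to one over the data, both samplers have $t_{\rm mix}\ge e^{cN}$. Moreover, when started from a prior draw conditioned on $L>0$, each has probability at least $c$ that its first $e^{cN}$ draws all lie below $\varepsilon$.*

The open set includes strictly positive distributions. A run of this kind looks like point identification, yet its range is disjoint from the optimal bound.

The proof also exhibits a non-global local maximum of the likelihood for data that the model fits exactly. So the absence of local maxima asserted by Zaffalon et al. (2023, Thm. 1) does not hold for the Napkin graph.

### 4.2 Recovering the Optimal Bound

Define the *refreshed sampler* by adding one step to the blocked sweep. After drawing $M$, propose $M'\sim\Pi$, and replace $M$ by $M'$ with probability $\min\{1,L(M')/L(M)\}$. This is the classical independence Metropolis step (Mengersen and Tweedie 1996), and it preserves $\pi$.

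**Theorem 5.** *Let the samples be drawn independently from an SCM for $\mathcal G$, under a fixed finite collection of interventions whose shares of the data have positive limits. Use the refreshed sampler or, if $\mathcal G$ is quasi-Markovian, either original sampler.*

*There is an integer $C$ such that, from any start, the set of draws in sweeps $N^C+1,\dots,2N^C$ converges in probability to the identified set in Hausdorff distance. In particular, its minimum and maximum converge to the optimal bound.*

No genericity or positivity assumption is made on the true SCM.

## 5 Conclusion

The mixing time of Gibbs sampling over canonical SCMs is determined, up to a polynomial factor, by a likelihood barrier in the space of all discrete SCMs. The barrier vanishes on every dataset exactly for quasi-Markovian diagrams. Elsewhere, a narrow histogram of draws is not evidence that the query is identified, or that its value lies in the observed range.

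Two questions remain. Our polynomial exponents grow with the exogenous cardinalities, and we have not optimized them. We also have not classified the diagrams that are slow on correctly specified data.

## A. Canonical Deformations

We begin with a version of Carathéodory's theorem for paths.

**Lemma 1.** *Let $A$ be a column-stochastic matrix of rank at most $d-1$. Let $\eta,\eta'$ be probability vectors with at most $d$ nonzero entries each. They are joined by a polygonal path of probability vectors whose image under $A$ lies in the segment $[A\eta,A\eta']$, and each of whose pieces is supported on at most $d$ coordinates.*

*Proof.* Consider the polytope
$$\{(\xi,s):\ \xi\ge0,\ \ 0\le s\le1,\ \ A\xi=(1-s)A\eta+sA\eta'\}.$$
Every such $\xi$ sums to one. If $\xi$ has $k$ nonzero entries, it can be perturbed along any vector in $\ker A$ supported on them. Hence the smallest face containing $(\xi,s)$ has dimension at least $k-d+1$, and every edge is supported on at most $d$ coordinates.

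Join $(\eta,0)$ to a vertex of the smallest face containing it, which does not enlarge the support. Do the same for $(\eta',1)$. The two vertices are connected by edges. ∎

*Proof of Theorem 1.* Fix $U$ and write $\mathbf C=\mathbf C(U)$. With all other parameters fixed, $q_{\mathbf C}=A\theta_U$ for a column-stochastic matrix $A$ with $D_U$ rows. Carathéodory's theorem gives a probability vector $\eta$ with $A\eta=A\theta_U$, supported on at most $d_U$ of the non-null states. Call $\eta$ a *reduction* of $\theta_U$. Moving linearly to $\eta$ and then deleting or adding null states keeps $q$ constant. Doing this for each $U$ proves part 1.

For part 2 we treat the exogenous variables in turn. We modify the deformation so that $U$ always has $d_U$ states, while keeping the endpoints, the other exogenous domains, and the condition $q\in O$.

*Case 1: $U$ is the only exogenous variable of $\mathbf C$.* Index its states by the profiles of $\mathbf C$, pad with null states, and set $\theta_U=q_{\mathbf C}$ throughout. Each endpoint can be brought to this form at constant $q$: move the mass of all states with the same profile onto one of them, and apply an equivalence.

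*Case 2: $\mathbf C$ has another exogenous variable.* By our normalization, some $V\in\mathbf C$ is not a child of $U$. All columns of $A$ then give $R_V$ the same law, so
$$\operatorname{rank}A\le D_U-1\le d_U-1.$$

Choose a reduction of $\theta_U$ at the start and end of every move, using $\theta_U$ itself at the two endpoints of the deformation. Reductions use only non-null states, so the choices can be carried across equivalence moves. Those moves then remain equivalences.

Consider a continuous move, with matrices $A(t)$ and laws $q_{\mathbf C}(t)$. By compactness, there is $\epsilon>0$ such that a model remains in $O$ when $q_{\mathbf C}(t)$ is changed by at most $\epsilon$ in $\ell_1$. Choose times $t_0<\dots<t_k$ such that, on each $[t_i,t_{i+1}]$, both $q_{\mathbf C}(t)$ and every column of $A(t)$ vary by at most $\epsilon/2$. Take reductions $\eta_i$ at these times, with $\eta_0,\eta_k$ as already chosen.

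During $[t_i,t_{i+1}]$, hold $\theta_U=\eta_i$ while the other parameters move. Then $\|A(t)\eta_i-q_{\mathbf C}(t)\|_1\le\epsilon$. At time $t_{i+1}$, freeze the other parameters and pass to $\eta_{i+1}$ by Lemma 1. The law of $\mathbf C$ stays within $\epsilon$ of $q_{\mathbf C}(t_{i+1})$.

Each resulting move uses a fixed set of at most $d_U$ states of $U$. Delete the others and pad to $d_U$ states. Consecutive moves are linked by equivalences. ∎

## B. Mixing Times and Likelihood Barriers

Models in this section are canonical unless they occur inside a general deformation.

**Lemma 2.** *For every $M=(\theta,f)$ there is a set $B(M)$ with $\Pi(B(M))\ge N^{-C}$, all of whose members $M'$ satisfy $p_{M'}\ge4^{-m}p_M$ and $|\psi(M')-\psi(M)|\le m/N$. Consequently,*
$$p_M(\bar u)\le N^C\Lambda\,\pi(\bar u),\qquad L(M)\le N^C\Lambda.\tag{2}$$

*Proof.* Keep $f$ and take $\theta'_U=(1-1/N)\theta_U+\xi_U/N$, where $\xi_U$ is any probability vector with entries at least $1/(2d_U)$. This set has volume at least $N^{-C}$. Its coordinates lie in $[1/(2d_UN),1]$, so the prior density on it is at least $N^{-C}$. The two inequalities follow from $(1-1/N)^N\ge1/4$ and $\|\theta'_U-\theta_U\|_{TV}\le1/N$. Integrating over $B(M)$ gives (2). ∎

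### B.1 The Upper Bound

For a function $g$ of $\bar u$, let $\mathcal E(g)=E_\pi\operatorname{Var}(g\mid M)$.

**Lemma 3.** *If $g$ is invariant under relabeling, then $\operatorname{Var}_\pi g\le N^Ce^H\mathcal E(g)$.*

*Proof.* Put
$$J(M)=\min_{x\in\mathbb R}\sum_{\bar u}p_M(\bar u)(g(\bar u)-x)^2,\qquad J^*=\sup_MJ(M).$$
When $L(M)>0$, the minimizer is $a(M)=E[g\mid M]$. It is continuous in $\theta$ and takes the same value on equivalent models. Since $J\ge4^{-m}J(M)$ on $B(M)$,
$$J^*\le N^C\int J\,d\Pi=N^C\Lambda\,\mathcal E(g).\tag{3}$$

Partition the canonical models into at most $N^C$ cells, in each of which $f$ is fixed and every $\theta_U$ has $\ell_1$-diameter at most $1/N$. For $M,M'$ in one cell, define $M''$ by normalizing the entrywise maxima $\max(\theta_U,\theta'_U)$. The normalizers are at most $1+1/N$, so $p_M,p_{M'}\le e^mp_{M''}$. By Jensen's inequality,
$$L(M)\,(a(M)-a(M''))^2\le\sum_{\bar u}p_M(\bar u)(g(\bar u)-a(M''))^2\le e^mJ^*,$$
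and likewise for $M'$. So on the part of a cell where $L>\lambda$, the values of $a$ lie in an interval of length $2\sqrt{e^mJ^*/\lambda}$.

Let $M^*$ maximize $L$, let $L(M)>0$, and set $\lambda=e^{-H-1}L(M)$. By Definition 2 and Theorem 1, a canonical deformation joins $M$ to $M^*$ within $\{L>\lambda\}$. Along it, $a$ takes every value between $a(M)$ and $a(M^*)$. These values are covered by one interval per cell. Hence
$$L(M)\,(a(M)-a(M^*))^2\le N^Ce^HJ^*.$$
Therefore
$$\Lambda\operatorname{Var}_\pi g\le\int\Big[J(M)+L(M)(a(M)-a(M^*))^2\Big]\Pi(dM)\le N^Ce^HJ^*,$$
and (3) completes the proof. ∎

*Proof of the upper bound in Theorem 2.* Let $K$ be the operator of one sweep on $L^2(\pi)$. It preserves the space of label-invariant functions of mean zero. For the blocked sampler, $K$ is self-adjoint and positive semidefinite, with $\langle g,(I-K)g\rangle=\mathcal E(g)$.

For the collapsed sampler, $K=T_1\cdots T_N$, where $T_n=E[\,\cdot\mid\bar u_{-n}]$ is an orthogonal projection. We use a standard projection argument (cf. Gaitonde and Mossel 2024). Put $g_{N+1}=g$ and $g_n=T_ng_{n+1}$. Then
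$$\Delta:=\|g\|^2-\|Kg\|^2=\sum_n\|g_n-g_{n+1}\|^2.$$
Since $g_n$ is in the range of $T_n$, we have $\|g-T_ng\|^2\le\|g-g_n\|^2\le N\Delta$. It follows that
$$N^2\Delta\ge\sum_nE\operatorname{Var}(g\mid\bar u_{-n})\ge\sum_nE\operatorname{Var}(g\mid\bar u_{-n},M)\ge\mathcal E(g).$$
The last step is the Efron–Stein inequality, since the $\mathbf u^{(n)}$ are independent given $M$.

By Lemma 3, in both cases $K$ has norm at most $1-N^{-C}e^{-H}$ on this space. After $t$ sweeps from $\bar u$, the probability of any label-invariant event therefore differs from its posterior probability by at most
$$\pi(\bar u)^{-1/2}\,(1-N^{-C}e^{-H})^t.$$
Apply (2) with uniform $\theta$ and a table that reproduces the data from $\bar u$. Since $\Lambda\le1$, this gives $\pi(\bar u)\ge e^{-CN}$, and the bound follows. ∎

### B.2 The Lower Bound

Fix $\lambda>0$. A *well* is a class of discrete SCMs with $L>\lambda$, two being in the same class if they are joined by a deformation along which $L>\lambda$.

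Let $[\bar u]$ be the orbit of $\bar u$ under permutations of samples with the same intervention and observed values. An orbit is determined by a table of counts, so there are at most $N^C$ orbits. The function $p_M$ is constant on each. Put
$$\Gamma_M(\bar u)=|[\bar u]|\,p_M(\bar u)\le L(M).$$
We say that $\bar u$ *belongs* to the well of a canonical model $M$ if $\Gamma_M(\bar u)>\lambda$.

**Lemma 4.** *A configuration belongs to at most one well, and relabeling does not change that well.*

*Proof.* Suppose $M=(\theta,f)$ and $M'=(\theta',f')$ both have $\Gamma>\lambda$ at $\bar u$. Both tables reproduce the data from every member of $[\bar u]$. Move $\theta$ linearly to $\theta'$. Since $\Gamma$ is log-concave in $\theta$, we have $L\ge\Gamma>\lambda$ throughout.

Next replace $f_V$ by $f'_V$, one variable at a time. To do so, append to an exogenous parent of $V$ an independent coin that selects between the two functions, and move its bias from $0$ to $1$. The orbit contributes the same amount to $L$ whatever the coins show. So $M$ and $M'$ are in the same well. The last claim holds because relabeling is an equivalence. ∎

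**Lemma 5.** *Start either sampler from $M$, where $L(M)>\lambda$, and let $t\ge1$. With probability at least $1-tN^C\lambda/L(M)$, all configurations and models generated in the first $t$ sweeps belong to the well of $M$.*

*Proof.* First consider a stationary sweep. We claim that, except with probability $N^C\lambda/\Lambda$, all its configurations and models belong to one well. For $(M',\bar u)\sim\pi$, summing over orbits gives
$$\pi\{\Gamma_{M'}(\bar u)\le\lambda\}\le N^C\lambda/\Lambda.$$
In a blocked sweep $\bar u\to M'\to\bar u'$, both pairs have law $\pi$, which proves the claim. The same estimate handles the output model of the collapsed sampler.

Now consider a collapsed update $\bar u\to\bar u'$ at sample $n$. One table $f$ reproduces the data from both configurations. Indeed, each position of sample $n$ is compatible with the other samples, and the two positions demand the same output of every $f_V$.

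Let $n_u$ count the uses of state $u$ in $\bar u$. Set $\theta_U(u)=(n_u+1)/(N+d_U)$ and $M'=(\theta,f)$. Every model $M''$ satisfies
$$p_{M''}(\bar u)\le\prod_{U,u}(n_u/N)^{n_u}\le e^{\sum_Ud_U}p_{M'}(\bar u),$$
so $\Gamma_{M'}(\bar u)\ge N^{-C}\Lambda\,\pi([\bar u])$. Moving one sample changes the orbit size by a factor at most $N$, and $p_{M'}$ by a factor at most $N^C$. The same lower bound thus holds for $\Gamma_{M'}(\bar u')$.

Both configurations therefore belong to the well of $M'$, unless $\pi([\bar u])\le N^C\lambda/\Lambda$. Summing over the orbits and the $N$ updates proves the claim.

Finally, start from $M$. The first configuration fails to satisfy $\Gamma_M>\lambda$ with probability at most $N^C\lambda/L(M)$. By (2), its law has density at most $N^C\Lambda/L(M)$ with respect to $\pi$. The claim, Lemma 4 and a union bound over sweeps finish the proof. ∎

*Proof of the lower bound in Theorem 2.* We may assume $H>1$. By Definition 2 and Theorem 1, there are canonical $M_1,M_2$ in different wells at level $\lambda=e^{1-H}\min_iL(M_i)$. If $tN^Ce^{-H}<1/4$, Lemma 5 keeps the chain started from each $M_i$ in its own well with probability above $3/4$. By Lemma 4, the two laws are then more than $1/2$ apart, even after labels are forgotten. Hence $t<t_{\rm mix}$. ∎

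## C. Barriers in Causal Diagrams

*Proof of Theorem 3.* Suppose $\mathcal G$ is quasi-Markovian. As in Case 1 of Appendix A, every model deforms at constant $q$ into one with $\theta_U=q_{\mathbf C(U)}$. Each $S_n$ is a product over c-components, so $\ell$ is concave in these parameters. Linear interpolation gives $H=0$.

Otherwise, some c-component $\mathbf C$ has no exogenous parent common to all its members. By Theorem 2 it suffices to find one dataset with $H>0$.

For a variable $V_i$, let $E_i$ be the event that $R_{V_i}$ maps the all-ones input to $1$. Consider a sample in which all variables outside a set $T$ are set to $1$.

- If all of $T$ is observed at $1$, the sample has probability $q(\bigcap_{i\in T}E_i)$.
- If instead the topologically last member $V_j$ of $T$ is observed at $0$, the probability is at most $q(\bigcap_{i\in T\setminus j}E_i\setminus E_j)$. Equality holds for models that output only $0$ and $1$.

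We call these *samples for* the corresponding events. This description is valid whatever the directed edges are. The models constructed below output only $0$ and $1$ and ignore their endogenous parents.

*Case 1: two members of $\mathbf C$ share no exogenous parent.* A shortest path between them gives $V_1,V_2,V_3$ such that $V_2$ shares an exogenous parent with each of the others, while $V_1$ and $V_3$ share none. Thus $E_1$ and $E_3$ are independent in every model.

For a large even $h$, take one sample for each of $E_1\cap E_2$ and $E_2\cap E_3$, take $h/2$ for each of $E_1^c$ and $E_3^c$, and take $2h^2$ for $E_2^c$. Put
$$b=h^2q(E_2),\qquad y=h\sqrt{q(E_1)q(E_3)},\qquad\kappa=-2-2\log2.$$
Independence gives $q(E_1\cap E_2)+q(E_2\cap E_3)\le(b+y^2)/h^2$. By the AM–GM inequality and $\log x\le x-1$,
$$\ell+4\log h\ \le\ 2\log\frac{b+y^2}{2}-y-2b\ \le\ \kappa+2y^2-y.$$
At $y=1/4$ the right side is $\kappa-1/8$.

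Let $E_1$ and $E_3$ be determined by exogenous parents of $V_2$, and consider two models as $h\to\infty$.

- If both events have probability $1/(2h^2)$ and $E_2=E_1\cup E_3$, then $y\to0$ and $\ell+4\log h\to\kappa$.
- If both have probability $1/h$ and $E_2=E_1\cap E_3$, then $y=1$ and $\ell+4\log h\to-3>\kappa$.

Every deformation between them passes through $y=1/4$. So $H>0$ for large $h$.

*Case 2: every two members of $\mathbf C$ share an exogenous parent.* Choose a minimal set $V_1,\dots,V_k$ with no common exogenous parent, in topological order. Then $k\ge3$. Our construction is suggested by the extremal triangle-free tripartite graphs of Bondy et al. (2006). Put $F=E_3\cap\dots\cap E_k$ and take:

- one sample for each of $E_1^c$, $E_1\setminus E_2$ and $(E_1\cap E_2)\setminus E_3$;
- two samples for $E_2$ and one for $E_2^c$;
- for each $j\ge3$, one sample for $F$ and one for $E_j^c$.

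The distinct events within each group are disjoint, so $L\le\frac1{27}\cdot\frac4{27}\cdot4^{-(k-2)}$. Equality requires, up to null sets, that
$$\begin{gathered}E_1^c\cap E_2^c=\emptyset,\qquad q(E_1^c)=q(E_2^c)=\tfrac13,\\ E_3=\dots=E_k=F\subseteq E_1^c\cup E_2^c,\qquad q(F)=\tfrac12.\end{gathered}\tag{4}$$

The bound is attained as follows. Let a common exogenous parent of $V_1,V_2$ determine $E_1$, with probability $2/3$. Let a common exogenous parent of $V_2,\dots,V_k$, necessarily a different one, determine $E_3=\dots=E_k$, with probability $1/2$. Put $E_2^c=F\cap E_1$. In this model $\phi:=q(F\setminus E_1)$ equals $1/6$. Exchanging the roles of $V_1$ and $V_2$ gives a second maximizer, with $\phi=1/3$.

We claim that no maximizer has $\phi=1/4$. Take a discrete model satisfying (4) and delete its null states. Let $\Xi$ collect the common exogenous parents of $V_1$ and $V_2$. Each of them fails to be a parent of some $V_j$ with $j\ge3$, so $F$ does not depend on $\Xi$.

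For $i=1,2$, let $G_i(\xi)$ be the section of $E_i^c$ at $\Xi=\xi$. For all $\xi,\xi'$, the events $G_1(\xi)$ and $G_2(\xi')$ depend on disjoint sets of exogenous variables and are independent. For $\xi=\xi'$ they are also disjoint and cover $F$. So exactly one of them is nonempty, and it contains $F$.

Let $t=P(G_1(\Xi)\ne\emptyset)$, so that $\phi=t/2$. Whenever $G_1(\xi)$ and $G_2(\xi')$ are both nonempty, the product of their probabilities is at least $q(F)=1/2$. Averaging over independent $\xi,\xi'$ gives
$$\tfrac19\ge\tfrac12\,t(1-t).$$
Hence $t\neq1/2$, which proves the claim.

Since $\mathcal Q$ is compact, the maximum of $L$ on $\{\phi=1/4\}$ is below its global maximum. Every deformation between our two maximizers meets that set, so $H>0$. ∎

*Proof of Proposition 1.* Each diagram has the confounding pattern $A\leftarrow U_1\to B\leftarrow U_2\to A'$. Every law with $R_A$ independent of $R_{A'}$ lies in $\mathcal Q$, since $B$ can see both response functions and extra noise.

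Suppose two models give $R_{A'}$ the same law. Couple their copies of $U_2$ so that $R_{A'}$ agrees. By splitting states, deform both models at constant $q$ so that they use the coupled pair as $U_2$. Now list their states of $U_1$ side by side and transfer the mass linearly. The law $q$ moves along a segment. Since $\ell$ is concave in $q$, it stays at or above its smaller endpoint value. The same holds for two models that agree on the law of $R_A$.

It therefore suffices to reach a fixed maximizer from any model by two such steps, neither of which decreases $\ell$.

In Fig. 1b and Double Bow, $A=Z$ has no endogenous parent. The log-likelihood is the sum of a term in the law of $Z$ and a term in the kernel $q(r_B,r_{A'}\mid z)$. The only constraint is that the $R_{A'}$-marginal of the kernel does not depend on $z$. Replace the kernel by an optimal one, and then do the same for the law of $Z$.

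In M+BD, first keep the law of $(Z,R_X)$, and take $R_Y$ independent of it and matching the empirical $P(y\mid x,z)$. Then keep the law of $R_Y$, and take $Z,R_X,R_Y$ independent and matching the whole empirical distribution. ∎

## D. Counterfactual Bounds

*Proof of Proposition 2.* In any Napkin model,
$$P(w,z,x,y)=P(z\mid w)\,Q_z(w,x,y),\qquad Q_z(w,x,y)=P(W=w,X_z=x,Y_x=y).$$
Under $P_s$ we have $P(z\mid w)=1/2$, so $Q_0$ and $Q_1$ are determined. Counting cells in either $M_{1/3}$ or $M_{\rm null}$ gives the following values of $9Q_z(w,x,y)$.

| | $xy=00$ | $01$ | $10$ | $11$ |
|---|---|---|---|---|
| $w=0,\ z=0$ | 2 | 1 | 1 | 1 |
| $w=0,\ z=1$ | 2 | 0 | 1 | 2 |
| $w=1,\ z=0$ | 2 | 1 | 1 | 0 |
| $w=1,\ z=1$ | 0 | 1 | 3 | 0 |

The zeros are the same for every $s$. Consider any model generating $P_s$. Since $R_X$ and $R_Y$ are independent, $P(Y_1=1)=P(Y_1=1\mid X_0=1)$. This is determined by $Q_0$ and equals $1/3$.

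A unit with $R_X=10$ and $R_Y=11$ contributes to $Q_1(0,0,1)$ if $W=0$, and to $Q_0(1,1,1)$ if $W=1$. Both are zero, so
$$P(R_X=10)\,P(R_Y=11)=0.$$
If the second factor vanishes, then $\psi=P(Y_1=1)=1/3$. If the first vanishes, then
$$\begin{aligned}P(W=0,R_X=01,Y_0=0)&=Q_0(0,0,0)-Q_1(0,0,0)=(1-3s)/3,\\ P(W=1,R_X=01,Y_1=1)&=Q_1(1,1,1)-Q_0(1,1,1)=0.\end{aligned}$$
This is impossible for $s>1/3$. For $s=1/3$ it gives $P(R_X=01,R_Y=01)=0$. Since $P(R_X=01)=P(X_1=1)-P(X_0=1)=1/3$, independence yields $\psi=0$. ∎

*Proof of Theorem 4.* Let $P^q$ be the observational distribution of $q$, and put $\Phi(P,q)=\sum_{\mathbf v}P(\mathbf v)\log P^q(\mathbf v)$, with $0\log0=0$. This function is jointly upper semicontinuous, and continuous where $P^q>0$. For the empirical distribution $\hat P$ we have $\ell=N\Phi(\hat P,q)$.

Let $h=\max_q\Phi(P_{1/3},q)$. This value is attained exactly when $P^q=P_{1/3}$. By Proposition 2, it is not attained on the compact set
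$$\mathcal K=\{q\in\mathcal Q:\operatorname{dist}(\psi(q),\{0,1/3\})\ge\varepsilon\}.$$
So there are $\delta>0$ and an open neighborhood $\mathcal N$ of $P_{1/3}$ with $\Phi\le h-4\delta$ on $\mathcal N\times\mathcal K$.

The uniform law lies in $\mathcal Q$, so by (1) laws of full support are dense in $\mathcal Q$. Approximate $M_{\rm null}$ and $M_{1/3}$ by canonical models with such laws. After shrinking $\mathcal N$, we obtain nonempty open sets $B_0,B_1$ of canonical models such that:

- $\psi<\varepsilon$ on $B_0$, and $|\psi-1/3|<\varepsilon$ on $B_1$;
- $\Phi>h-\delta$ on $\mathcal N\times B_0$ and on $\mathcal N\times B_1$.

Suppose $\hat P\in\mathcal N$. Every deformation from $B_0$ to $B_1$ meets $\mathcal K$, so $H\ge3\delta N$, and Theorem 2 bounds the mixing time from below.

At level $\lambda=e^{N(h-4\delta)}$ no well meets $\mathcal K$. Hence $\psi<\varepsilon$ throughout the well of any $M\in B_0$. By Lemma 5, a sampler started from $M$ leaves that well within $e^{\delta N}$ sweeps with probability at most $N^Ce^{-2\delta N}$. The initial model lies in $B_0$ with probability at least $\Pi(B_0)>0$.

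Finally, choose $s>1/3$ with $P_s\in\mathcal N$. By Proposition 2, the compact set $\{P^q:|\psi(q)-1/3|\ge\varepsilon\}$ does not contain $P_s$. The laws $q$ with $P^q$ in $\mathcal N$ and outside this set form the required open set. For each of them, $\hat P\in\mathcal N$ with probability tending to one. ∎

When $\hat P=P_s$, the maximum of $\ell$ over $\{\psi\le\varepsilon\}$ is attained at a law with $\psi<\varepsilon$, and by Proposition 2 it is not global. This is the local maximum mentioned in Section 4.1. It is also one for a fixed table $f$, obtained by listing its states beside those of $M_s$.

*Proof of Theorem 5.* The refresh step accepts $M'$ with probability at least $L(M')/\max L$. By (2), its output law therefore dominates $N^{-C}\pi$ from every start. Together with Theorem 3, this shows that each sampler in the statement has a lag $\tau\le N^C$ with the following property. Given the past, a model drawn at least $\tau$ sweeps later is within $2^{-N}$ of $\pi$ in total variation.

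Let $M^\circ$ be a canonical representative of the true SCM, let $I$ be the identified set, and fix $\varepsilon>0$.

*No draw is far from $I$.* The set $\mathcal K=\{q:\operatorname{dist}(\psi(q),I)\ge\varepsilon\}$ is compact and contains no law generating all the true distributions. The law of large numbers and upper semicontinuity give $c>0$ such that $\sup_{\mathcal K}L\le e^{-cN}L(M^\circ)$ with probability tending to one. By (2), we then have $\pi(\mathcal K)\le N^Ce^{-cN}$. A union bound shows that polynomially many draws taken after the lag all avoid $\mathcal K$, with probability tending to one.

*Every point of $I$ is approached.* Since $\Lambda$ is a probability distribution on datasets, $E[\Lambda/L(M^\circ)]\le1$. So $\Lambda\le NL(M^\circ)$ with probability at least $1-1/N$.

For $x\in I$, choose a canonical $M$ that generates the true distributions and has $\psi(M)=x$. Then $L(M)=L(M^\circ)$. On the event above, Lemma 2 gives $\pi(B(M))\ge N^{-C_0}$ for a constant $C_0$ independent of $x$. The probability that $k$ models spaced $\tau$ sweeps apart all miss $B(M)$ is at most
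$$(1-N^{-C_0}+2^{-N})^k,$$
which tends to zero for $k\ge N^{C_0+1}$. A model in $B(M)$ gives a draw within $m/N$ of $x$. Applying this to a finite $\varepsilon$-net of $I$ completes the proof. ∎
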